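\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\gap}{gap}

\title{On global optimization with linearly interacting particles:\\ polynomial rates for directed networks\\ and an exponential barrier for symmetric ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
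Gradient noise helps an algorithm to leave local minima, but it also prevents the algorithm from settling at the global one. We ask whether linear interaction between replicas can remove the second effect and keep the first, with constant step size, constant noise and no function evaluations. For smooth dissipative objectives on $\R^d$ the answer depends on the symmetry of the interaction. We construct a sparse random row-stochastic interaction matrix, constant in time and independent of the objective, for which one designated particle has expected global error at most $\eps$, also at stationarity. In fixed dimension the interaction strength and the running time are $\eps^{-O(1)}$, and the number of particles is $\eps^{-d/2-O(1)}$, with absolute constants in the exponents. No algorithm using the same noisy gradients can improve the exponent $d/2$ in the total work. In contrast, for $d\ge2$ there is a uniformly smooth family of objectives on which every symmetric network of $N$ particles with stationary error at most $\eps$ has spectral gap at most $4Ne^{-c/\eps}$, whatever its graph and strength.
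\end{abstract}

\section{Introduction}\label{sec:intro}

An optimization algorithm that uses noisy gradients and a fixed step size keeps fluctuating around the minimizer. Borovykh, Kantas, Parpas and Pavliotis \cite{BKPP} discuss three remedies: decreasing the step size, averaging independent replicas, and letting the replicas interact. They ask which is best, and they show that interaction reduces the variance on convex problems. They also point to a larger possible benefit. On a non-convex problem noise is needed to cross energy barriers, so one would like to control its effect on the output without slowing the dynamics down. The non-convex case and the choice of the interaction matrix are both left open in \cite{BKPP}.

In this paper we address these two questions together. We consider the problem $\min_{x\in\R^d}f(x)$, with $f$ smooth and not necessarily convex, and the particle system
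\begin{equation}\label{eq:sde}
dx^i_t=-\nabla f(x^i_t)\,dt+\theta\sum_{j=1}^NA_{ij}(x^j_t-x^i_t)\,dt+\sigma\,dB^i_t,\qquad i=1,\dots,N .
\end{equation}
The Brownian motions $B^i$ are independent, the noise level $\sigma>0$ is fixed, $A$ has non-negative entries, and $\theta$ is the interaction strength. This is the system of \cite{BKPP} with the Euclidean mirror map. For another mirror map $\Phi$, that paper assumes that $\nabla f\circ\nabla\Phi^*$ is the gradient of a potential $\mathcal V$, and the dynamics is then \eqref{eq:sde} with $\mathcal V$ in place of $f$.

System \eqref{eq:sde} looks poorly suited to global optimization. No particle evaluates $f$, the weights do not favor good particles, and there is no cooling. When $A$ is the complete graph and $\theta$ is large, the particles move as one particle with noise $\sigma/\sqrt N$, so accuracy is paid for with exponentially long escape times. We show that a tradeoff of this kind holds for \emph{every} symmetric matrix, and that it disappears for a suitable directed one.

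\subsection{Related Literature}

The interacting system goes back to \cite{RB12} in the setting of mirror descent, and a similar coupling is used in elastic averaging \cite{ZCL}. Refined accounts of the role of the graph are given in \cite{VHJ,TKS}; these do not concern global minimization of non-convex functions. The work closest to ours in its aim is \cite{KPP}, which asks whether linearly coupled agents can escape bad minima. It studies mean-field coupling as a way of smoothing the objective and gives numerical evidence. We know of no earlier polynomial guarantee for \eqref{eq:sde} on a general non-convex class, and of no lower bound that covers all symmetric graphs.

For one particle, the classical route to the global minimum is logarithmically slow cooling \cite{CHS,HKS}. At a fixed low temperature the known general bounds are exponential in $1/\eps$ \cite{RRT}. Faster methods are known, but they add a nonlinear mechanism. Replica exchange \cite{DT} and best-state switching \cite{KM} compare function values. Consensus-based optimization \cite{PTTM} uses function values as weights. In \cite{ERY} the noise depends on the function value, and in \cite{BMV} it depends on the density of the particles. Irreversible drifts that preserve the Gibbs measure are studied in \cite{HHS,GGZ}. Our networks use irreversibility differently, since their invariant law is not a Gibbs measure given in advance.

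Several ideas in our proofs come from elsewhere. That the lower of two phases invades the higher one is classical for reaction--diffusion equations \cite{FM}, and weighted energies are a standard tool for gradient systems of this type \cite{Mur,Ris}. We need a version that is quantitative, stable under errors, and valid without assumptions on the critical points. Amplifying a weak gate by composition is in the spirit of \cite{Val}, and representing a delay by a chain of first-order filters is the linear chain trick \cite{Mac}. The lower bound uses the Gaussian representation of the Ising model (see \cite{BB} for a use of it in functional inequalities), together with standard correlation inequalities \cite{Gri,KR}.

\subsection{Contributions and Organization}

All results concern objectives that have a Lipschitz gradient and are dissipative (Assumption \ref{ass:f}).

\begin{itemize}
\item \emph{Directed interaction gives global optimization at a polynomial rate} (Theorem \ref{thm:global}). We construct a random row-stochastic matrix, with at most three non-zero entries per row, for which the last particle has expected stationary error at most $\eps$. Here
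\[
\theta,\,T\le K\eps^{-C},\qquad N\le K\eps^{-d/2-C},
\]
where $C$ is absolute and $K$ depends on $d$, $\sigma$ and the smoothness constant. After time $T$ the system approaches stationarity from any initial state, at an exponential rate that does not depend on $\eps$. Every algorithm needs $NT\gtrsim\eps^{-d/2-1}$ (Proposition \ref{prop:info}).

\item \emph{Linear interaction can select the best replica} (Theorem \ref{thm:select}). Given $M$ independent particles, a network of followers tracks the smallest of their objective values, up to a delay and an expected error $\eps$. The delay, the strength and the number of followers per particle are polynomial in $d$, $\log M$ and $1/\eps$.

\item \emph{Symmetric interaction cannot do this} (Theorem \ref{thm:sym}). For $d\ge2$ and small $\eps$ we give one objective, with smoothness constant independent of $\eps$, on which every symmetric network with stationary error at most $\eps$ has spectral gap at most $4Ne^{-c/\eps}$. The output may be any fixed convex combination of the particles. This covers averaged independent replicas, mean-field interaction, and all the Gibbs measures considered in \cite{BKPP}.
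\end{itemize}

These are results on what the dynamics can and cannot do. The exponent $C$ is large, we have not optimized it, and we report no experiments. Our directed matrix is row-stochastic but not doubly stochastic. Matrices that are doubly stochastic and not symmetric are covered by neither theorem.

Section \ref{sec:background} contains the assumptions and estimates for a single particle. Section \ref{sec:directed} constructs and analyzes the directed network. Section \ref{sec:sym} treats symmetric networks, and Section \ref{sec:concl} concludes.

\subsubsection{Notation}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. A \emph{stochastic} matrix, possibly rectangular, has non-negative entries and unit row sums. Such matrices act on stacked vectors of particles, and gradients act on each particle separately. The letter $C$ denotes absolute constants, and $K,\rho$ denote positive constants that depend only on $(L,\sigma,d)$, with $L$ as in Assumption \ref{ass:f}. Their values may change between occurrences. A quantity is \emph{polynomial} in some parameters if it is at most $(2+\text{their sum})^C$. We denote by $\mathsf W$ the $1$-Wasserstein distance on $(\R^d)^N$ for the metric $\min\{1,\max_i|x^i-\tilde x^i|\}$.

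\section{Background}\label{sec:background}

\subsection{Preliminaries}

We use the standard class of objectives for non-convex Langevin dynamics \cite{RRT}, described by one constant $L\ge1$.

\begin{assumption}\label{ass:f}
The function $f:\R^d\to\R$ has an $L$-Lipschitz gradient, and $x^T\nabla f(x)\ge|x|^2/L-L$ for all $x$.
\end{assumption}

Let $\cF_L$ be the class of such functions. Every $f\in\cF_L$ has a global minimizer $x^*$, and $|x^*|\le L$. Adding a constant does not change \eqref{eq:sde}, so \emph{we normalize $\min f=0$ throughout}. Then
\begin{equation}\label{eq:growth}
|\nabla f(x)|\le L(|x|+L),\qquad 0\le f(x)\le\tfrac L2|x-x^*|^2 .
\end{equation}

\begin{lemma}[Moments of the particle system]\label{lem:mom}
Let Assumption \ref{ass:f} hold and let $p\ge2$. Put $R_p^2=L^2+L\sigma^2(d+p)/2$ and $m_i(t)=\E|x^i_t|^p$. For every non-negative $A$ and $\theta\ge0$,
\begin{equation}\label{eq:mom}
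m_i'\le\theta\sum_jA_{ij}(m_j-m_i)+\frac2L\,(R_p^p-m_i).
\end{equation}
Consequently $\max_im_i(t)\le R_p^p+e^{-2t/L}\max_im_i(0)$.
\end{lemma}

\subsection{A particle without interaction}

We call a solution of $dy_t=-\nabla f(y_t)dt+\sigma dB_t$ a \emph{free particle}. It explores the landscape at a speed that does not depend on the target accuracy, but it is near the minimum only occasionally.

\begin{lemma}[Free particle]\label{lem:free}
Let Assumption \ref{ass:f} hold.
\begin{enumerate}
\item[(a)] If $|y_0|\le L$, $t_0\ge0$ and $p\ge8$, then
\[
\Big\|\,|y_{t_0}|+\sup_{t\ge0,\,t\ne t_0}\frac{|y_t-y_{t_0}|}{|t-t_0|^{1/4}}\Big\|_p\le(L+\sigma+d)^C\sqrt p .
\]
\item[(b)] If $|y_0|\le L$, $t\ge1$ and $\eps\in(0,1)$, then $\Prob(f(y_t)\le\eps)\ge\eps^{d/2}/K$.
\item[(c)] The laws at time $t$ of free particles started at $y$ and $\tilde y$ are within total variation distance $K(1+|y|^2+|\tilde y|^2)e^{-\rho t}$.
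\end{enumerate}
\end{lemma}

Both lemmas are standard. They are proved in Appendix \ref{app}.

\section{Directed Interaction}\label{sec:directed}

The matrix in this section is drawn once, independently of the Brownian motions, and is then kept fixed. Its law has finite support and does not depend on $f$. Expectations include this draw.

\begin{theorem}[Global optimization at constant noise]\label{thm:global}
Let $L\ge1$, $\sigma>0$, $d\ge1$ and $\eps\in(0,1)$. There are $\theta,T\le K\eps^{-C}$, an integer $N\le K\eps^{-d/2-C}$, and a random $N\times N$ stochastic matrix $A$ with at most three non-zero entries per row, such that the following hold for every $f\in\cF_L$.
\begin{enumerate}
\item[(i)] For every deterministic initial state with $\max_i|x^i_0|\le L$ and every $t\ge T$,
\[
\int_t^{t+1}\E f(x^N_s)\,ds\le\eps .
\]
\item[(ii)] For each realization of $A$, system \eqref{eq:sde} has a unique invariant law $\pi_A$. From every initial state,
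\[
\mathsf W\big(\mathrm{Law}(x_t\mid A),\pi_A\big)\le KN\big(1+\max_i|x_0^i|^2\big)e^{-\rho t},\qquad t\ge T .
\]
Moreover $\E\int f(x^N)\,\pi_A(dx)\le\eps$.
\end{enumerate}
\end{theorem}

We deduce this from a statement in which the dimension enters only polynomially.

\begin{theorem}[Selection of the best particle]\label{thm:select}
Let $M\ge2$, $\eps\in(0,1)$ and $Q=L+\sigma+d+\log M+1/\eps$. There are $\theta,T\le Q^C$, an integer $N\le MQ^C$, and a random $N\times N$ stochastic matrix with at most three non-zero entries per row, with the following properties. Particles $1,\dots,M$ are free. For every $f\in\cF_L$, every deterministic initial state with $\max_i|x_0^i|\le L$, and every $t\ge1$,
\[
\int_t^{t+1}\E f(x^N_{s+T})\,ds\le\sup_{s\in[t,t+1]}\E\min_{j\le M}f(x^j_s)+\eps .
\]
\end{theorem}

The proof has three parts. In Section \ref{sec:gate} we show that a ring of particles makes a weak comparison between two points. In Section \ref{sec:tournament} we combine weak comparisons into an approximate minimum. These two parts use a discrete-time scheme whose matrices change from step to step. In Section \ref{sec:fixed} we realize that scheme with one fixed matrix, in the presence of noise.

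\subsection{Comparing two points on a ring}\label{sec:gate}

We will apply the discrete scheme in a space of trajectories, so we set it up in a Hilbert space.

\begin{assumption}\label{ass:F}
Let $\cH$ be a real Hilbert space, $\Lambda\ge L$ and $D\ge1$. The function $F:\cH\to[0,\infty)$ has a $\Lambda$-Lipschitz gradient, $F+\frac L2\|\cdot\|^2$ is convex, and $F$ vanishes somewhere in the ball of radius $D$.
\end{assumption}

In particular $\|\nabla F\|\le2\Lambda D$ on that ball. Given a deterministic $z^1\in\cH^M$ and random stochastic matrices $W^2,W^3,\dots$, consider
\begin{equation}\label{eq:dgd}
z^{k+1}=W^{k+1}\big(z^k-h\nabla F(z^k)+he^k\big).
\end{equation}
We call the errors \emph{$\xi$-admissible} if $e^k$ is a function of $W^2,\dots,W^k$, and if $\|e^{k,i}\|\le\xi$ and $\|z^{k,i}\|\le D$ for all $k,i$ and all realizations. For $h\Lambda\le1$ the descent lemma gives
\begin{equation}\label{eq:descent}
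F\big(z-h\nabla F(z)+he\big)\le F(z)+\tfrac h2\|e\|^2 .
\end{equation}
So a particle that only copies itself stores a value of $F$ at a small cost.

Fix $\lambda\in(0,1]$ and an even $n\ge2\pi\Lambda/\lambda$. Put $J=\lambda/(4\sin^2(\pi/n))$, so that $\lambda J\ge\Lambda^2$. For $u\in\cH^n$, with indices modulo $n$, define
\[
\Delta_i=u_{i+1}-u_i,\qquad U_i=\tfrac J2\|\Delta_i\|^2,\qquad v_i=J(\Delta_i-\Delta_{i-1})-\nabla F(u_i).
\]
Thus $v$ is the drift of a ring with coupling $J$. For either choice of sign let $w_i=1\pm\frac14\cos(2\pi i/n)$, and set
\[
\cE(u)=\frac1n\sum_i\Big(w_iF(u_i)+\frac{w_i+w_{i+1}}2U_i\Big),\qquad\bar F(u)=\frac1n\sum_iF(u_i).
\]

\begin{lemma}[Weighted energy inequality]\label{lem:ring}
Let Assumption \ref{ass:F} hold and let $\|e_i\|\le\xi$ for all $i$. Then
\[
\sum_i\langle\nabla_i\cE(u),v_i+e_i\rangle\le\lambda\big(\cE(u)-\bar F(u)\big)+\xi^2/2 .
\]
\end{lemma}

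\begin{proof}
Let $\delta_i=w_{i+1}-w_i$. Then
\[
J(\delta_{i-1}-\delta_i)=\lambda(w_i-1),\qquad|\delta_i|\le\tfrac14\sqrt{\lambda/J}.
\]
Differentiation gives $n\nabla_i\cE=-w_iv_i-q_i$, where $q_i=\frac J2(\delta_{i-1}\Delta_{i-1}+\delta_i\Delta_i)$. We first estimate $-\sum_i\langle q_i,v_i\rangle$.

The trapezoidal rule for $F(u_{i+1})-F(u_i)$ has error at most $\frac\Lambda2\|\Delta_i\|^2$. Summing by parts and using $\Lambda\sqrt{\lambda/J}\le\lambda$, we obtain
\begin{align*}
\sum_i\langle q_i,\nabla F(u_i)\rangle
&=J\sum_i\delta_i\Big\langle\Delta_i,\frac{\nabla F(u_i)+\nabla F(u_{i+1})}2\Big\rangle\\
&\le\lambda\sum_i(w_i-1)F(u_i)+\frac\lambda4\sum_iU_i .
\end{align*}
In the other part of $v_i$ the terms $\delta_i\|\Delta_i\|^2$ telescope, so
\[
\Big|J\sum_i\langle q_i,\Delta_i-\Delta_{i-1}\rangle\Big|=\frac{\lambda J}2\Big|\sum_i(w_i-1)\langle\Delta_{i-1},\Delta_i\rangle\Big|\le\frac\lambda4\sum_iU_i .
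\]
For the remaining terms we use
\[
-\langle v_i,v_i+e_i\rangle\le\frac{\xi^2}4,\qquad-\langle q_i,e_i\rangle\le\|q_i\|^2+\frac{\xi^2}4,\qquad\sum_i\|q_i\|^2\le\frac\lambda8\sum_iU_i .
\]
Since $\sum_iw_i=n$, the left-hand side of the lemma is at most
\[
\frac\lambda n\sum_i\Big((w_i-1)F(u_i)+\frac58U_i\Big)+\frac{\xi^2}2 .
\]
The claim follows from $w_i\ge3/4$.
\end{proof}

The lemma says that $\cE$, discounted at rate $\lambda$, controls the \emph{unweighted} average $\bar F$. The ring does not depend on the sign in $w$. We may therefore choose that sign in the analysis, so as to favor the half of the ring that starts at the better point. Define
\[
s(\alpha,\beta)=\tfrac9{16}\min\{\alpha,\beta\}+\tfrac7{16}\max\{\alpha,\beta\}.
\]

\begin{lemma}[A comparison gate]\label{lem:gate}
Let Assumption \ref{ass:F} hold and let $\eta\in(0,1)$. There are $T_1$ and $\xi$, with $T_1$ and $1/\xi$ polynomial in $(L,D,1/\eta)$ and $T_1\xi^2\le\eta/10$. There are also $n$ and $h_0$, with $n$ and $1/h_0$ polynomial in $(L,D,1/\eta,\Lambda)$, such that the following holds for $h\le h_0$. From two particles with values $z,z'$, a random scheme \eqref{eq:dgd} with $n+1$ further particles and a fixed number of steps, at most $T_1/h$, produces a particle $z''$ with
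\begin{equation}\label{eq:gate}
\E F(z'')\le(1+\eta)\big(s(F(z),F(z'))+\eta\big)
\end{equation}
for all $\xi$-admissible errors. Each row of the scheme has at most three non-zero entries.
\end{lemma}

\begin{proof}
\emph{Construction.} Put
\[
\varrho=\frac\eta{10LD^2},\qquad\lambda=\frac{\eta\varrho^2}{10D^2},\qquad T_1=\frac2\lambda\log\frac2\eta+2,\qquad\xi^2=\frac\eta{10T_1}.
\]
Take the smallest even $n\ge\max\{2\pi\Lambda/\lambda,2/\varrho\}$. Let $h_0$ be the largest number such that $h\le h_0$ implies
\[
h\Lambda\le1,\qquad4hJ(\xi+2\Lambda D)\le\xi,\qquad h(\Lambda+4J)(4JD+2\Lambda D+2\xi)^2\le\xi^2 .
\]
Let $a,b$ be the values of the two inputs after their gradient update. In the first step the ring particles take the values
\[
u^0_i=\psi_ia+(1-\psi_i)b,\qquad\psi_i=\text{the projection of }\ \frac12+\frac{\cos(2\pi i/n)}{2\varrho}\ \text{ onto }[0,1].
\]
Then follow $m=\lceil2\log(2/\eta)/(h\lambda)\rceil$ steps in which each ring particle gives weight $hJ$ to each neighbor and weight $1-2hJ$ to itself. This produces $u^1,\dots,u^m$.

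Let $\gamma=(1+h\lambda)^{-1}$, so that $\gamma^m\le\eta/2$. Draw $I$ uniformly from the ring. Independently, draw $\kappa\in\{0,\dots,m-1\}$ with probabilities proportional to $\gamma^\kappa$. The output particle copies $a$ in the first step and then copies itself, except in the step from $u^\kappa$ to $u^{\kappa+1}$, where it copies ring particle $I$.

\emph{Initial energy.} Choose the sign $+$ in $w$ if $F(a)\le F(b)$, and $-$ otherwise. By symmetry we may assume the first case. We have $\sum_i\psi_i=n/2$. Also $\psi_i-\frac12$ has the sign of $\cos(2\pi i/n)$ and at least half its modulus. Hence
\[
\frac1n\sum_iw_i\psi_i\ge\frac12+\frac1{8n}\sum_i\cos^2\frac{2\pi i}n=\frac9{16}.
\]
Both $a$ and $b$ occur on the ring, so $\|a-b\|\le2D$. A fraction at most $\varrho+2/n\le2\varrho$ of the indices has $0<\psi_i<1$. For those, convexity of $F+\frac L2\|\cdot\|^2$ gives
\[
F(u_i^0)\le\psi_iF(a)+(1-\psi_i)F(b)+LD^2/2 .
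\]
Finally $|\psi_{i+1}-\psi_i|\le\sin(\pi/n)/\varrho$, so $U_i\le\lambda D^2/(2\varrho^2)$. Altogether,
\begin{equation}\label{eq:E0}
\cE(u^0)\le s(F(a),F(b))+\frac54\Big(LD^2\varrho+\frac{\lambda D^2}{2\varrho^2}\Big)\le s(F(a),F(b))+\frac\eta4 .
\end{equation}

\emph{Evolution.} A ring step has the form $u^{k+1}=u^k+h(v+\tilde e)$, with
\[
\|\tilde e_i\|\le\xi+4hJ(\xi+2\Lambda D)\le2\xi .
\]
The second-order remainder of $\cE$ in this step is at most $(\Lambda+4J)h^2\max_i\|v_i+\tilde e_i\|^2\le h\xi^2$. Lemma \ref{lem:ring} therefore gives
\[
\cE(u^{k+1})\le(1+h\lambda)\cE(u^k)-h\lambda\bar F(u^k)+3h\xi^2 .
\]
Multiply by $\gamma^{k+1}$, sum, and use $\cE\ge0$:
\begin{equation}\label{eq:disc}
\sum_{k=0}^{m-1}h\lambda\gamma^{k+1}\bar F(u^k)\le\cE(u^0)+3\xi^2/\lambda .
\end{equation}
The weights on the left sum to $1-\gamma^m\ge1-\eta/2$.

The matrices used before the output particle reads the ring do not depend on $(\kappa,I)$. By admissibility, every realization therefore agrees up to $u^\kappa$ with the realization $(\kappa,I)=(m-1,0)$. Applying \eqref{eq:disc} to the latter gives
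\[
\E F(u^\kappa_I)\le(1+\eta)\big(\cE(u^0)+3\xi^2/\lambda\big).
\]
Here $3\xi^2/\lambda\le3\eta/10$. By \eqref{eq:descent}, passing from $z,z'$ to $a,b$ and from $u^\kappa_I$ to $z''$ costs at most $\eta/20$ each. With \eqref{eq:E0} this proves \eqref{eq:gate}.
\end{proof}

The proof shows that $T_1$ and $\xi$ do not depend on $\Lambda$. This will be essential in Section \ref{sec:fixed}.

\subsection{From comparison to selection}\label{sec:tournament}

\begin{proposition}[Selection in discrete time]\label{prop:discrete}
Let $L,D,B\ge1$, $M\ge2$ and $\eps\in(0,1)$. There are $T_0\ge1$ and $\xi\le1$, with $T_0$ and $1/\xi$ polynomial in $(L,D,B,\log M,1/\eps)$, with the following property. For every $\Lambda\ge L$ there are $n$ and $h_0$, with $n$ and $1/h_0$ polynomial in these parameters and $\Lambda$. For every $h\le h_0$ there is a random sequence $W^2,\dots,W^{\bar k}$, depending only on the listed parameters and $h$, such that:
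\begin{enumerate}
\item[(a)] $\bar kh\le T_0$, the matrices have deterministic dimensions at most $M(n+5)$, and each row has at most three non-zero entries;
\item[(b)] under Assumption \ref{ass:F}, if $\max_jF(z^{1,j})\le B$ and the errors are $\xi$-admissible, a designated particle $z^{\rm out}$ of $z^{\bar k}$ satisfies
\[
\E F(z^{\rm out})\le\min_{j\le M}F(z^{1,j})+\eps .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{An ideal circuit.} We first approximate the minimum of numbers in $[0,B]$ using only the operation $s$. Let $p=9/16$ and $q=7/16$. A \emph{challenge} of a current value $c$ by a value $\omega$ sets $\omega_0=\omega$ and $\omega_{l+1}=s(\omega_l,c)$, and then replaces $c$ by $\omega_\ell$. The new value is
\[
c+q^\ell(\omega-c)_+-p^\ell(c-\omega)_+ .
\]
A \emph{match} between $\alpha$ and $\beta$ starts from $c=\alpha$ and performs $\ell'$ pairs of challenges, one by $\alpha$ and one by $\beta$. The value $c$ stays between $\alpha$ and $\beta$. Each pair replaces the gap $g=c-\min\{\alpha,\beta\}$ by at most $(1-p^\ell)g+q^\ell B$. So the final gap is at most
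\[
Be^{-\ell'p^\ell}+(q/p)^\ell B .
\]
Put $\eps'=\eps/(2\lceil\log_2M\rceil)$ and choose
\[
\ell=\Big\lceil\frac{\log(2B/\eps')}{\log(9/7)}\Big\rceil,\qquad\ell'=\big\lceil p^{-\ell}\log(2B/\eps')\big\rceil .
\]
Then the gap is at most $\eps'$, and $p^{-\ell}\le2(2B/\eps')^3$. A knockout tournament of matches computes the minimum of $M$ numbers to within $\eps/2$. It takes $P=2\ell\ell'\lceil\log_2M\rceil$ rounds of parallel applications of $s$, and each match stores at most four values at a time.

\emph{Implementation.} Replace each application of $s$ by an independent gate from Lemma \ref{lem:gate}, with $\eta=\eps/(4P(B+1))$. Stored values are held by particles that copy themselves. By \eqref{eq:descent} this increases $F$ by at most $\eta$ per round. The bounds in (a) follow, with $T_0=1+PT_1$.

Conditionally on the draws of all other gates, the inputs of a gate are fixed and its errors are admissible, so \eqref{eq:gate} applies. The function $s$ is concave, non-decreasing and positively homogeneous, and it satisfies $s(\alpha+t,\beta+t)=s(\alpha,\beta)+t$. By Jensen's inequality and induction, a particle whose ideal value after $j$ rounds is $V$ satisfies
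\[
\E F\le(1+\eta)^j(V+j\eta).
\]
For $j=P$ the right-hand side is at most $V+2P\eta(B+1)=V+\eps/2$.
\end{proof}

\subsection{A reparameterization with a fixed matrix}\label{sec:fixed}

We now assign one layer of particles to each step of the scheme. Layer $0$ consists of $M$ free particles, $x^0=y=(y^1,\dots,y^M)$. Put $W^1=I_M$ and $\theta=1/h$. For $1\le k\le\bar k$, layer $k$ solves
\begin{equation}\label{eq:layers}
dx^k_t=\theta\big(W^kx^{k-1}_t-x^k_t\big)dt-\nabla f(x^k_t)\,dt+\sigma\,dB^k_t .
\end{equation}
From here on, $x^k$ denotes a whole layer and $x^{k,i}$ one of its particles. The layers together form a system \eqref{eq:sde} with a fixed stochastic matrix, in which each free particle has $A_{jj}=1$. The designated particle of the last layer receives the label $N$.

A signal needs a time close to $kh$ to reach layer $k$. The network thus starts a run of \eqref{eq:dgd} at every instant and passes it down the layers. The delay is not exact, so runs started at nearby instants mix. This mixing averages out the noise. It cannot be treated as a perturbation by Gronwall's inequality, which would cost a factor $e^{LT_0}$. Instead we regard a short window of runs as one point of a Hilbert space, and we absorb the mixing into the objective $F$.

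\begin{proof}[Proof of Theorem \ref{thm:select}]
In this proof ``polynomial'' means at most $Q^C$. Fix $t_0\ge1$. None of the parameters chosen below depends on $t_0$.

\emph{Step 1: conditioning on the free particles.} Let $\mathcal G$ be the event that, for all $j\le M$ and $t\ge0$,
\[
|y^j_{t_0}|\le Y,\qquad|y^j_t-y^j_{t_0}|\le Y|t-t_0|^{1/4}.
\]
By \eqref{eq:growth} and Lemma \ref{lem:mom} with $p=4$, the norm $\|f(x^N_t)\|_2$ is polynomial, uniformly in $t$ and in the matrix. Apply Lemma \ref{lem:free}(a) with $p=\lceil C\log(MQ)\rceil$, followed by the Markov and Cauchy--Schwarz inequalities. This gives a polynomial $Y\ge R_2$ such that
\begin{equation}\label{eq:bad}
\E\big[f(x^N_t)1_{\mathcal G^c}\big]\le\eps/4\qquad\text{for all }t .
\end{equation}
We now fix paths of the free particles in $\mathcal G$ and extend them by $y_t=y_0$ for $t<0$.

Apply Proposition \ref{prop:discrete} with $D=9Y$, $B=2LY^2$ and accuracy $\eps/2$. This fixes $T_0$ and $\xi$. We take $\Lambda=L+\Lambda_0$, where $\Lambda_0\ge1$ and $h$ are chosen in Step 4. We will have $2hT_0\le1$ and $2h\Lambda_0\le1$.

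In Steps 2--4 we fix a realization of the matrices. Let $\Omega$ be the probability space of the Brownian motions $B^k$, $k\ge1$. Let $\Gamma_k$ be an auxiliary sum of $k$ independent exponential variables of mean $h$, and write $\E_\Gamma$ for averaging over it. For $k\le\bar k$ its variance is $kh^2\le hT_0$.

\emph{Step 2: the moving frame.} Define
\[
X^k(\tau)=x^k_{t_0+kh+\tau},\qquad g^k(\tau)=\nabla f(X^k(\tau)),
\]
with $g^k(\tau)=0$ when $t_0+kh+\tau<0$. Inequality \eqref{eq:mom} with $p=2$ remains valid in the layers $k\ge1$ when the paths $y$ are fixed. Induction on $k$ gives
\[
\E|x^{k,i}_t|^2\le R_2^2+\E_\Gamma\max_j|y^j_{t-\Gamma_k}|^2 .
\]
On $\mathcal G$ we have $|y^j_{t_0+\tau+kh-\Gamma_k}|\le Y(2+|\tau|+|\Gamma_k-kh|)$. With $\bar g=5LY$ it follows that
\begin{equation}\label{eq:apriori}
\|X^{k,i}(\tau)\|_{L^2(\Omega)}\le4Y(1+|\tau|),\qquad\|g^{k,i}(\tau)\|_{L^2(\Omega)}\le\bar g\,(1+|\tau|).
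\end{equation}

Write $W^{k:j}=W^k\cdots W^j$, with the empty product equal to the identity. Let $Z_m=\Gamma_{m+1}-mh$ and $p_m(t)=e^{-\theta t}(\theta t)^m/m!$. Variation of constants in \eqref{eq:layers}, repeated over the layers, gives for $\tau\ge0$
\begin{equation}\label{eq:duhamel}
X^k(\tau)=W^{k:1}\E_\Gamma\,y_{t_0+\tau+kh-\Gamma_k}-h\sum_{j=1}^kW^{k:j+1}\E_\Gamma\,g^j(\tau-Z_{k-j})+\zeta^k_{t_0+kh+\tau},
\end{equation}
where
\[
\zeta^k_t=\sum_{j=1}^kW^{k:j+1}\Big(p_{k-j}(t)\big(x^j_0-W^{j:1}y_0\big)+\sigma\int_0^tp_{k-j}(t-s)\,dB^j_s\Big).
\]
For $t\ge kh+1$, Chebyshev's inequality gives $\sum_{m<k}p_m(t)=\Prob(\Gamma_k>t)\le hT_0$. Also
\[
\sum_{m<k}\int_0^\infty p_m^2\,dt=h\sum_{m<k}\binom{2m}m2^{-2m-1}\le h\sqrt k\le\sqrt{hT_0}.
\]
The rows of a stochastic matrix have Euclidean norm at most one. Hence, for these $t$,
\begin{equation}\label{eq:zeta}
\|\zeta^{k,i}_t\|_{L^2(\Omega)}\le2LhT_0+\sigma\sqrt d\,(hT_0)^{1/4}.
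\end{equation}

\emph{Step 3: a run of the discrete scheme.} Let $r\le1$ and regard $[0,r)$ as a circle. Let $\cH=L^2(\Omega\times[0,r);\R^d)$, with the normalized measure $d\tau/r$. Let $S$ be the Fourier multiplier in $\tau$ with symbol
\[
\hat S(\omega)=\max\big\{(1+h^2\omega^2)^{-1/2},\,e^{-h\Lambda_0}\big\},\qquad\omega\in\tfrac{2\pi}r\mathbb Z .
\]
It is self-adjoint, it fixes constants, and $0\le(I-S)/h\le\Lambda_0$. Therefore
\[
F(u)=\frac1r\int_0^r\E f(u(\tau))\,d\tau+\frac1{2h}\langle u,(I-S)u\rangle
\]
satisfies Assumption \ref{ass:F}, and it agrees with $f$ on constants. Regard $X^k$ and $g^k$ as elements of $\cH$ by restricting them to $[0,r)$, and define
\[
z^1=y_{t_0},\qquad z^{k+1}=W^{k+1}(Sz^k-hg^k).
\]
This is \eqref{eq:dgd} with $e^k=\nabla f(z^k)-\nabla f(X^k)$, which is a function of $W^2,\dots,W^k$. Explicitly,
\begin{equation}\label{eq:z}
z^k=W^{k:1}y_{t_0}-h\sum_{j=1}^{k-1}W^{k:j+1}S^{k-j-1}g^j .
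\end{equation}

\emph{Step 4: comparison of \eqref{eq:duhamel} and \eqref{eq:z}.} Both formulas contain the same gradients $g^j$, so the comparison is linear. Stochastic matrices do not increase the maximum norm over particles, and we can ignore them in the estimates.

The first terms differ by at most $Y(r+\sqrt{hT_0})^{1/4}$. The term $j=k$ of \eqref{eq:duhamel} has norm at most $3h\bar g$.

In each other term of \eqref{eq:duhamel}, replace $g^j$ by the periodic extension of its restriction to $[0,r)$. For a given $Z=Z_{k-j}$, this changes $g^j(\tau-Z)$ on a fraction at most $|Z|/r$ of the values of $\tau$. By \eqref{eq:apriori} the change has norm at most $\bar g(4+|Z|)$ in $L^2(\Omega)$. Since $\E_\Gamma Z^2\le2hT_0\le1$, the total change in $\cH$ is at most
\[
5\bar gT_0\,(2hT_0)^{1/4}r^{-1/2}.
\]

After this replacement, averaging over $Z_m$ is the Fourier multiplier
\[
\frac{e^{\mathrm im\phi}}{(1+\mathrm i\phi)^{m+1}},\qquad\phi=h\omega .
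\]
We compare it with $\hat S^{m-1}$ for $1\le m<\bar k$. If $(1+\phi^2)^{-1/2}<e^{-h\Lambda_0}$, both have modulus at most $e^{-(m-1)h\Lambda_0}$. Otherwise $\phi^2\le4h\Lambda_0$, and the multiplier equals
\[
\hat S^{m-1}\,e^{\mathrm i(m-1)(\phi-\arctan\phi)}\,\frac{e^{\mathrm i\phi}}{(1+\mathrm i\phi)^2}.
\]
In that case the difference is at most
\[
3|\phi|+m|\phi|^3/3\le2\sqrt{h\Lambda_0}\,(3+2T_0\Lambda_0).
\]
We have $\|g^{j,i}\|_\cH\le2\bar g$ and $h\sum_{m\ge1}e^{-(m-1)h\Lambda_0}\le2/\Lambda_0$. So the multipliers contribute at most
\[
8\bar g/\Lambda_0+4\bar gT_0\sqrt{h\Lambda_0}\,(3+2T_0\Lambda_0).
\]

Together with \eqref{eq:zeta}, these estimates give
\[
\max_{k,i}\|X^{k,i}-z^{k,i}\|_\cH\le Yr^{1/4}+8\bar g/\Lambda_0+\Theta h^{1/8},
\]
where $\Theta$ is polynomial in $(Q,\Lambda_0,1/r)$. Let $\xi'=\min\{\xi/L,\ \eps/(40LY)\}$. This number does not depend on $\Lambda_0$, $r$ or $h$. Choose $\Lambda_0$ and an integer $1/r$ so that the first two terms are each at most $\xi'/3$. Then choose $h\le\min\{h_0,1/(4L)\}$ so that the third term is at most $\xi'/3$ and the conditions of Step 1 hold. All of $\Lambda_0$, $1/r$ and $1/h$ can be taken polynomial.

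\emph{Step 5: conclusion.} For every realization of the matrices we now have $\|e^{k,i}\|\le L\xi'\le\xi$. By \eqref{eq:apriori} we also have $\|z^{k,i}\|\le8Y+\xi'\le D$. So the errors are admissible. Moreover $F(z^{1,j})=f(y^j_{t_0})\le B$.

By \eqref{eq:growth}, the first term of $F$ is $10LY$-Lipschitz on the ball of radius $D$. The second term is non-negative. With $T=\bar kh$, Proposition \ref{prop:discrete} gives on $\mathcal G$
\[
\frac1r\int_0^r\E\big[f(x^N_{t_0+T+\tau})\mid y\big]d\tau\le\E\big[F(z^{\rm out})\mid y\big]+\frac\eps4\le\min_jf(y^j_{t_0})+\frac{3\eps}4 .
\]
Take expectations, add \eqref{eq:bad}, and average over $t_0=t,\,t+r,\dots,\,t+1-r$. Finally, $N\le M+\bar kM(n+5)\le MQ^C$.
\end{proof}

\subsection{Convergence to stationarity}

\begin{proof}[Proof of Theorem \ref{thm:global}]
By Lemma \ref{lem:free}(b) and independence, for $s\ge1$,
\[
\E\min_{j\le M}f(y^j_s)\le\frac\eps4+\E f(y^1_s)\,\big(1-\eps^{d/2}/K\big)^{M-1}.
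\]
This is at most $\eps/2$ for some $M\le K\eps^{-d/2}\log(2/\eps)$. Apply Theorem \ref{thm:select} with this $M$ and accuracy $\eps/2$, and denote its delay by $T'$. Then $Q\le K/\eps$, and (i) holds for $t\ge T'+1$.

For (ii), fix the matrix. Lemma \ref{lem:mom} and the Krylov--Bogoliubov theorem give an invariant law $\pi_A$ under which $\|x^i\|_p\le R_p$ for all $i$. Let $\tilde x$ be a stationary copy of the system. Couple it to $x$ with the same Brownian motions in the layers $k\ge1$. By Lemma \ref{lem:free}(c), the free particles can be coupled so that they agree from time $u=t/2$ onwards, outside an event of probability at most $KM(1+\max_i|x_0^i|^2)e^{-\rho u}$.

When they agree, the differences $\delta_k=\max_i|x^{k,i}-\tilde x^{k,i}|$ satisfy $\delta_0=0$ and
\[
\delta_k'\le\theta(\delta_{k-1}-\delta_k)+L\delta_k
\]
almost everywhere after time $u$. Consequently
\[
\delta_k(2u)\le e^{Lu}\,\Prob(\Gamma_k>u)\max_j\delta_j(u)\le e^{Lu}\,2^ke^{-\theta u/2}\max_j\delta_j(u).
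\]
We have $k\le\theta T'$ and $\theta\ge4L$. For $u\ge8T'$ the factor in front of the maximum is therefore at most $e^{-\theta u/8}\le e^{-t/4}$. Lemma \ref{lem:mom} gives $\E\max_j\delta_j(u)\le KN(1+\max_i|x_0^i|)$.

This proves the convergence bound, with $T=16T'+1$, and it implies that $\pi_A$ is unique. The stationary error bound follows by letting $t\to\infty$ in (i), since fourth moments are uniformly bounded.
\end{proof}

\subsubsection{On the number of particles}

The factor $\eps^{-d/2}$ is a feature of the problem and not of linear interaction. We include the usual hidden-well argument, in the style of \cite{NY}.

\begin{proposition}[A lower bound for all algorithms]\label{prop:info}
Let $L\ge2$ and let $\eps$ be small enough, depending on $d$. Suppose that a possibly randomized algorithm adaptively chooses $N$ paths $q^i_t$ on $[0,T]$ and observes $\nabla f(q^i_t)dt+\sigma dB^i_t$. If its output has expected error at most $\eps$ for every $f\in\cF_L$, then $NT\ge\eps^{-d/2-1}/K$.
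\end{proposition}

\begin{proof}
Let $f_0=\frac12(|x|-1)_+^2$ and $\varrho=6\sqrt\eps$. The unit ball contains $m\ge\max\{4,\eps^{-d/2}/K\}$ disjoint balls of radius $\varrho$, with centers $c_l$. Up to an additive constant, the functions
\[
f_l=f_0-4\eps\big(1-|x-c_l|^2/\varrho^2\big)_+^2
\]
belong to $\cF_2$. We have $|\nabla f_l-\nabla f_0|\le\varrho$ on the $l$-th ball, and the difference vanishes elsewhere. Under $f_l$ the output must lie in the $l$-th ball with probability at least $3/4$.

By Girsanov's theorem, the relative entropy of the observations under $f_0$ with respect to those under $f_l$, averaged over $l$, is at most $H=\varrho^2NT/(2\sigma^2m)$. Pinsker's inequality gives $3/4\le1/m+\sqrt{H/2}$. Hence $NT\ge\sigma^2m/\varrho^2$.
\end{proof}

\section{Symmetric Interaction}\label{sec:sym}

Let $A$ be symmetric and let $\cL=\theta(\mathrm{Diag}(A\mathbf 1)-A)$. System \eqref{eq:sde} is then reversible with respect to the Gibbs measure
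\[
\pi(dx)\propto\exp\Big(-\frac2{\sigma^2}\Big(\sum_jf(x^j)+\frac12x^T(\cL\otimes I_d)x\Big)\Big)dx .
\]
Its spectral gap is
\[
\gap=\inf_\varphi\frac{\frac{\sigma^2}2\,\pi(|\nabla\varphi|^2)}{\mathrm{Var}_\pi\varphi}.
\]

\begin{theorem}[Accuracy forces slow mixing on every symmetric graph]\label{thm:sym}
Let $d\ge2$ and $\sigma>0$. There are $L,c,\eps_0>0$, depending only on $\sigma$, such that for each $\eps\in(0,\eps_0]$ some $f\in\cF_L$ has the following property. For every $N$, every $\theta\ge0$, every symmetric non-negative $A$ and every fixed convex combination $\bar x=\sum_jc_jx^j$,
\[
\pi\big(f(\bar x)\big)\le\eps\qquad\Longrightarrow\qquad\gap\le4Ne^{-c/\eps}.
\]
\end{theorem}

The objective has two wells, and the deeper one is also the sharper one. Fluctuations therefore push a particle towards the wrong well, with a force proportional to its variance. Particles of variance larger than a constant times $\eps$ cannot profit from the greater depth. We will show that the remaining particles cross to the deeper well exponentially rarely. The difficulty is to do this uniformly over all weighted graphs.

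\subsection{The objective and a reference measure}

Rescaling $x$ by $\sigma/\sqrt2$ and $f$ by $\sigma^2/2$ reduces the theorem to $\sigma^2=2$. Adding a quadratic function of the other coordinates reduces it to $d=2$. Write $x=(u,v)$. Fix $a=10^5$ and $\beta=1/4000$, and let $\chi(u)=(\tanh au)_+^2$. For $\delta\in(0,1]$ define, up to the normalizing constant,
\begin{equation}\label{eq:hard}
f(u,v)=\frac{u^2}2-\log\cosh(au)-\delta\chi(u)+\frac{v^2}2+\frac12\tanh(au)(1-\cos v).
\end{equation}
The gradient is the identity plus a bounded Lipschitz map, uniformly in $\delta$. So $f\in\cF_L$ for an absolute $L$.

The sum of the last two terms is non-negative and vanishes at $v=0$. The sum of the first two terms is even, and $\chi\ge1/2$ at its positive minimizer. Hence, after normalization,
\begin{equation}\label{eq:wrong}
f(u,v)\ge\delta/2\qquad\text{for }u\le0 .
\end{equation}

From now on $u,v\in\R^N$ collect the coordinates of all particles. Let $G=(I+\cL)^{-1}$. This matrix is positive definite, has non-negative entries, and satisfies $G\mathbf 1=\mathbf 1$. On $\R^N\times\{\pm1\}^N$ define the probability measure
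\[
\nu(du,s)\propto\exp\Big(-\frac12u^TG^{-1}u+\sum_js_j(au_j-\beta G_{jj})\Big)du .
\]
Given $s$, the vector $u$ is Gaussian with mean $aGs$ and covariance $G$.

\begin{lemma}[A bias that is uniform over graphs]\label{lem:ising}
For all $i,j$ and all $r\le-1$,
\[
\E_\nu s_j\le-5/a,\qquad\E_\nu[s_j\mid u_i=r]\le-5/a .
\]
\end{lemma}

\begin{proof}
In both cases the law of $s$ is proportional to
\[
\exp\Big(\frac{a^2}2s^T\tilde Gs-\sum_kH_ks_k\Big).
\]
Without conditioning, $\tilde G=G$ and $H_k=\beta G_{kk}$, and we put $p_k=0$. With conditioning,
\[
p_k=\frac{G_{ik}}{G_{ii}},\qquad\tilde G_{kl}=G_{kl}-\frac{G_{ki}G_{il}}{G_{ii}},\qquad H_k=a|r|p_k+\beta G_{kk}.
\]
Here $\tilde G$ is the inverse of $I+\cL$ with row and column $i$ removed, padded with zeros. In both cases $\tilde G$ is positive semidefinite with non-negative entries, and
\begin{equation}\label{eq:rows}
\sum_l\tilde G_{kl}=1-p_k,\qquad H_k\ge\beta(p_k+\tilde G_{kk}).
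\end{equation}

Thus $-s$ is a ferromagnetic Ising model with couplings $a^2\tilde G_{kl}$ and non-negative fields. Represent the fields as couplings to an extra vertex. The mean of $-s_j$ equals the random-cluster probability that $j$ is connected to this vertex. The random-cluster measure dominates independent percolation in which an edge of coupling $J$ is open with probability $\tanh J$ \cite[Theorems 1.16 and 3.21]{Gri}. Since $\tanh J\ge1-e^{-J}$, it suffices to bound the connection probability when edges are open independently with probability $1-e^{-J}$.

Let $\mathcal S$ be the cluster of $j$ without the extra vertex. Call a set $S$ \emph{light} if $\sum_{k\in S}(p_k+\tilde G_{kk})<1/2$. Positive semidefiniteness gives $\sum_{k,l\in S}\tilde G_{kl}\le|S|\sum_{k\in S}\tilde G_{kk}$. By \eqref{eq:rows}, a light set therefore satisfies
\[
\sum_{k\in S,\;l\notin S}\tilde G_{kl}\ge|S|/2 .
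\]
The event $\mathcal S=S$ requires an open spanning tree of $S$ and no open edge from $S$ to another particle. There are at most $4^{n-1}$ rooted plane trees with $n$ vertices, and the couplings between a particle and the other particles sum to at most $a^2$. So
\[
\Prob(\mathcal S\text{ is light})\le\sum_{n\ge1}(4a^2)^{n-1}e^{-a^2n/2}\le\frac12 .
\]
If $\mathcal S$ is not light, then by \eqref{eq:rows} it has an open edge to the extra vertex with conditional probability at least $1-e^{-\beta/2}$. Finally, $\frac12(1-e^{-\beta/2})\ge\beta/5=5/a$.
\end{proof}

We record two consequences. First, $\bar u=\sum_jc_ju_j$ satisfies $\E_\nu\bar u\le-5$ and $\E_\nu\bar u^2\le a^2+1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:c1}
\nu(\bar u\le0)\ge c_1:=\frac{25}{a^2+1}.
\end{equation}
Second, the density $\nu_i$ of $u_i$ is a mixture of Gaussian densities of variance $G_{ii}$. Therefore
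\begin{equation}\label{eq:slope}
(\log\nu_i)'(r)=\frac{a\,\E_\nu[(Gs)_i\mid u_i=r]-r}{G_{ii}}\le-\frac1{G_{ii}},\qquad-3\le r\le-1 .
\end{equation}

\subsection{Comparison with the Gibbs measure}

Let $\mu$ be the law of $u$ under $\pi$, and let $\Psi$ be its density with respect to the law of $u$ under $\nu$. Call particle $j$ \emph{cold} if $\beta G_{jj}<\delta$, and put
\[
\cC=\{u:\ u_j\le-1\text{ for every cold }j\}.
\]

\begin{lemma}[Monotonicity]\label{lem:mono}
The function $\Psi1_\cC$ is non-increasing in each coordinate.
\end{lemma}

\begin{proof}
Integrating out $v$ and summing over $s$, we find
\[
\partial_j\log\Psi=a\big(\tanh(au_j)-\tanh(au_j-\beta G_{jj})\big)+\delta\chi'(u_j)-\frac a2\sech^2(au_j)\,\E_\pi[1-\cos v_j\mid u].
\]
Since $\beta G_{jj}\le1/4$, the first term is at most $2a\beta G_{jj}\sech^2(au_j)$. The second term is at most $2a\delta\sech^2(au_j)1_{u_j>0}$.

Given $u$, the law of $v$ is even, and the Hessian of its potential lies between $\frac12G^{-1}$ and $\frac32G^{-1}$. The Cram\'er--Rao inequality and the Brascamp--Lieb inequality \cite{BL} give
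\begin{equation}\label{eq:cov}
\tfrac23G\preceq\mathrm{Cov}_\pi(v\mid u)\preceq2G .
\end{equation}
The conditional variance $w$ of $v_j$ thus lies in $[\frac23G_{jj},2]$. The conditional law of $v_j$ is log-concave, so its density is at most $w^{-1/2}$ \cite[Lemma 5.5]{LV}. With Chebyshev's inequality, this shows that $\sqrt w/4\le|v_j|\le2\sqrt w$ with probability at least $1/4$. On this event $|v_j|<\pi$, so $1-\cos v_j\ge2v_j^2/\pi^2$; in this sentence and the next display $\pi$ is the number. Hence
\[
\E[1-\cos v_j\mid u]\ge\frac w{32\pi^2}\ge\frac{G_{jj}}{500}=8\beta G_{jj}.
\]
Combining the three terms gives
\[
\partial_j\log\Psi\le2a\sech^2(au_j)\big(\delta1_{u_j>0}-\beta G_{jj}\big).
\]
This is non-positive if $j$ is not cold, and also if $u_j\le0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sym}]
The density of $u$ under $\nu$ is log-supermodular, because the off-diagonal entries of $G^{-1}$ are non-positive. We use two standard properties of such densities \cite{KR}. Two non-increasing functions are non-negatively correlated. Also, the conditional expectation of a non-increasing function given $u_i=r$ is non-increasing in $r$.

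Take $\delta=4\eps/c_1$, which is at most one for $\eps\le c_1/4$. The first property, Lemma \ref{lem:mono} and \eqref{eq:c1} give $\mu(\bar u\le0\mid\cC)\ge c_1$. By \eqref{eq:wrong},
\[
\pi(f(\bar x))\ge\frac\delta2\,c_1\,\mu(\cC)=2\eps\,\mu(\cC).
\]
The hypothesis therefore forces $\mu(\cC)\le1/2$. In particular there is a cold particle.

Under $\mu(\cdot\mid\cC)$, the density of $u_i$ is proportional to $\nu_i(r)\,\E_\nu[\Psi1_\cC\mid u_i=r]$. The second factor is non-increasing in $r$. For cold $i$, \eqref{eq:slope} then gives
\[
\mu\big(u_i\in[-2,-1]\bigm|\cC\big)\le e^{-1/G_{ii}}\,\mu\big(u_i\in[-3,-2]\bigm|\cC\big)\le e^{-\beta/\delta}.
\]

Put $q=Ne^{-\beta/\delta}$, and consider the test function
\[
\varphi(u)=\min_{i\text{ cold}}\min\{1,(-1-u_i)_+\}.
\]
Almost everywhere $|\nabla\varphi|\le1$, and $\nabla\varphi=0$ unless $u\in\cC$ and some cold coordinate lies in $[-2,-1]$. So $\pi(|\nabla\varphi|^2)\le q\,\mu(\cC)$. On the other hand,
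\[
\mathrm{Var}_\pi\varphi\ge\mu(\varphi=1)\,\mu(\varphi=0)\ge\tfrac12(1-q)\,\mu(\cC).
\]
If $q\le1/2$, it follows that $\gap\le4q$. If $q>1/2$, use the test function $\sum_jv_j$ instead. By \eqref{eq:cov} its variance is at least $2N/3$, so $\gap\le3/2\le4q$. The theorem follows with $c=\beta c_1/4$.
\end{proof}

\subsubsection{On the tradeoff between accuracy and mixing}

For a reversible system, a bound of the form in Theorem \ref{thm:global}(ii) implies $\gap\ge\rho$. Indeed, it makes the stationary autocovariance of every bounded Lipschitz function $O(e^{-\rho t})$, and the spectral theorem applies. On the objectives \eqref{eq:hard}, a symmetric network with the accuracy and convergence rate of Theorem \ref{thm:global} must therefore have
\[
N\ge\frac\rho4\,e^{c/\eps}
\]
particles, whereas the directed network has polynomially many. Drawing a symmetric matrix at random does not help, because the objective \eqref{eq:hard} does not depend on the matrix. If the expected stationary error is at most $\eps/2$, the bound of Theorem \ref{thm:sym} holds with probability at least $1/2$.

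\section{Conclusion}\label{sec:concl}

We studied whether linear interaction can reduce the effect of gradient noise on non-convex problems without slowing the exploration. On smooth dissipative objectives in dimension at least two, symmetric networks of subexponential size cannot do so in the worst case. A random directed network can. Its free particles explore at the original noise level, while its followers compare their positions using only gradients and convex combinations. In fixed dimension the total work is optimal up to an absolute constant in the exponent of $1/\eps$.

Three questions remain. The first is whether the polynomial rate can be achieved by a fixed doubly stochastic matrix that is not symmetric. Our construction copies single particles into many followers without feedback, and such a matrix does not allow this directly. The second is the best value of $C$, and whether a simpler graph attains it. The third is the extension to mirror maps for which $\nabla f\circ\nabla\Phi^*$ is not a gradient, where neither the energy inequality nor the Gibbs measure is available.

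\appendix
\section{Auxiliary results for Section \ref{sec:background}}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:mom}]
Apply It\^o's formula to $|x^i_t|^p$. Convexity gives $p|x|^{p-2}x^T(x'-x)\le|x'|^p-|x|^p$, which bounds the interaction terms. By Assumption \ref{ass:f} and Young's inequality, the other drift terms are at most
\[
\frac pL|x|^{p-2}\big(R_p^2-|x|^2\big)\le\frac2L\big(R_p^p-|x|^p\big).
\]
This proves \eqref{eq:mom}. At an index where $m_i$ is maximal the interaction term is non-positive, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:free}]
(a) Lemma \ref{lem:mom} gives $\|y_t\|_p\le2R_p$. By \eqref{eq:growth} and Doob's inequality, the oscillation of $y$ on an interval of length $\ell\le2$ has $L^p$ norm at most $b\sqrt{p\ell}$, where $b=(L+\sigma+d)^C$.

For $|t-t_0|\le1$, split into the ranges $2^{-n-1}<|t-t_0|\le2^{-n}$. Their contributions have total $L^p$ norm at most $Cb\sqrt p\sum_n2^{-n/4}$. For $n\ge1$, the range $n\le|t-t_0|\le n+1$ contributes a variable of $L^p$ norm at most $Cb\sqrt p\,n^{-1/4}$. The $p$-th powers of these norms are summable because $p\ge8$.

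(b) and (c). By the Girsanov and It\^o formulas, the law of the path on $[0,1]$ has density
\[
\exp\Big(\frac{f(y_0)-f(y_1)}{\sigma^2}+\int_0^1\Big(\frac12\Delta f-\frac{|\nabla f|^2}{2\sigma^2}\Big)(y_t)\,dt\Big)
\]
with respect to that of $y_0+\sigma B$. The formula extends to Lipschitz gradients by mollification, and $|\Delta f|\le Ld$. On paths that stay in the ball of radius $R+1$, this density is bounded below by a positive constant depending only on $(L,\sigma,d,R)$. The transition density of Brownian motion killed outside that ball is bounded below on the ball of radius $R$. So the same is true of the time-one transition density of $y$.

For (b), we have $|y_{t-1}|\le2R_2$ with probability at least $1/2$, and $f\le\eps$ on the ball of radius $\sqrt{\eps/L}$ around $x^*$. For (c), the lower bound on the density is a minorization on every ball. Lemma \ref{lem:mom} gives the drift condition $\E|y_1|^2\le e^{-2/L}|y_0|^2+R_2^2$. Harris' theorem \cite{HM} then gives (c), with constants that depend only on those in these two conditions.
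\end{proof}

\end{document}
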